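# The Normalized Fixed Point Algorithm for SIRV Covariance Estimation: Convergence Criterion and Universal Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance matrix of a Spherically Invariant Random Vector (SIRV) can be estimated by iterating the likelihood equation and rescaling each iterate to a fixed trace. Gini and Greco asked whether this algorithm converges. Chitour and Pascal proved that it does when the logarithm of the texture has a smooth, strictly log-concave density. We treat arbitrary texture laws. In each dimension $m\ge3$, the algorithm converges for all samples in general position and all initial conditions if and only if the radial score is increasing. It does so in all dimensions if and only if the logarithm of the texture is log-concave. For every other texture the algorithm is dynamically universal: given a smooth flow on a ball and a $C^1$ accuracy, in every large enough dimension there is an open set of samples on which an iterate of the algorithm reproduces that flow inside a trapping region. In particular, it can be chaotic. For finite-valued textures with non-monotone score and $m\ge3$, the estimate can be unique and yet be missed from almost every initial condition. Universality and this global failure occur with every analytic normalization except the determinant, which gives convergence for all textures. The bad samples are specially constructed, and we do not claim that they are typical.**

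***Index Terms*—SIRV model, Fixed Point estimate, iterative algorithm convergence, log-concavity, chaos, normalization.**

## I. Introduction

Adaptive radar detection in impulsive noise often relies on the SIRV model $\mathbf c=\sqrt\tau\,\mathbf x$. Here $\mathbf x$ is a centered Gaussian vector with covariance $\mathbf M$, and the texture $\tau>0$ is an independent random variable. The Maximum Likelihood equation has the form $\mathbf M=f(\mathbf M)$. Since scale can be exchanged between $\tau$ and $\mathbf M$, one imposes $\mathrm{Tr}\,\mathbf M=m$, and Gini and Greco [1] proposed the scheme

$$\mathbf M_{n+1}=m\,f(\mathbf M_n)/\mathrm{Tr}\,f(\mathbf M_n).$$

They left its convergence open. Chitour and Pascal [2] proved convergence under their Hypothesis $(P1)$, which says that $\log\tau$ has a $C^1$, strictly log-concave density.

Several standard noise models violate $(P1)$. They include contaminated Gaussian noise, Middleton's Class A noise and, by [3], sub-Gaussian $\alpha$-stable noise with $1<\alpha<2$. The wider convergence theory for scatter estimates, from [4]–[7] to the recent works [8]–[10], rests on a monotone score, geodesic convexity, non-expansiveness or a descent property. None of these is known for the above scheme with a general texture.

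There are nevertheless reasons to expect convergence. For every texture, $f$ preserves the Loewner order and is an expectation-maximization (EM) step, and the rescaling changes only one scalar.

We show that this expectation is false. Log-concavity of $\log\tau$ is necessary for convergence on all samples in all dimensions. Without it, the algorithm can imitate any smooth flow on a ball, on suitable samples of large dimension. We also show that, for $m\ge3$, the determinant is the only analytic normalization which is safe for all textures. Paindaveine [11] singled out the same normalization for a different, statistical reason.

Universality theorems go back to Smale's work on competitive systems [12]. The closest mechanism known to us is that of Fiedler and Poláčik [13], who obtained complicated dynamics in a scalar parabolic equation through a nonlocal term and pole assignment. The use of fast auxiliary units to realize prescribed dynamics appears in Vakulenko [14]. Our formulation through rescaled iterates follows Turaev [15], and [16] proves a related result for learning in games. In our problem the nonlinearity is imposed by the texture, and only the data can be chosen.

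Section II sets up the problem and Section III states the results. Section IV outlines the proofs, which are completed in Sections V and VI. The convergent cases follow from known arguments, given in Appendix A.

## II. Problem formulation

We treat complex data, with $\nu=m$, and real data, with $\nu=m/2$ and $\tau$ replaced by $2\tau$. The law of $\tau$ is any given probability measure on $(0,\infty)$. For $q>0$, set

$$h_m(q)=E\big[\tau^{-\nu}e^{-q/\tau}\big],\qquad c_m=-h_m'/h_m,\qquad g_m(q)=q\,c_m(q).$$

We call $g_m$ the *score*.

*1) Notations:* $\mathcal D$ is the cone of $m\times m$ Hermitian (or real symmetric) positive definite matrices, and $|\mathbf M|$ is the determinant. $B^k$ is the closed unit ball of $\mathbb R^k$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\mathbf 1=(1,\dots,1)^\top$, and $\Pi$ is the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$. Scalar functions, including the square, act on vectors coordinate by coordinate.

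*2) The algorithm:* A sample $\mathbf C=(\mathbf c_1,\dots,\mathbf c_K)$ verifies Hypothesis $(H1)$ if $K>m$ and any $m$ of its vectors are linearly independent. Define

$$f_{\mathbf C}(\mathbf M)=\frac1K\sum_{k=1}^Kc_m(q_k)\,\mathbf c_k\mathbf c_k^H,\qquad q_k=\mathbf c_k^H\mathbf M^{-1}\mathbf c_k. \tag{1}$$

A *normalization* is a real-analytic function $s:\mathcal D\to(0,\infty)$, homogeneous of degree one. Examples are the trace normalization $\mathrm{Tr}\,\mathbf M/m$ and the entry $M_{11}$. We call $s$ *determinantal* if it is a constant multiple of $|\mathbf M|^{1/m}$. The algorithm iterates

$$T_{\mathbf C}(\mathbf M)=f_{\mathbf C}(\mathbf M)/s(f_{\mathbf C}(\mathbf M)).$$

After one step every orbit lies in the manifold $\mathcal S=\{s=1\}$, so we take initial conditions in $\mathcal S$.

We say that $\log\tau$ is log-concave if it is constant or has a log-concave density.

**Lemma II.1**

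- (i) *The function $c_m$ is analytic, positive and nonincreasing. Moreover $c_m'<0$ unless $\tau$ is constant.*
- (ii) *Either $g_m$ is strictly increasing, or $g_m'$ takes both signs. In the second case we call $g_m$ non-monotone.*
- (iii) *If $\log\tau$ is log-concave, $g_m$ is strictly increasing for every $m$. Otherwise $g_m$ is non-monotone for all large $m$.*

*Proof:* The numbers $c_m(q)$ and $-c_m'(q)$ are the mean and variance of $1/\tau$ under the law tilted by $\tau^{-\nu}e^{-q/\tau}$. This gives (i).

Let $\Gamma_\nu$ be an independent Gamma variable of shape $\nu$. The density of $\log\tau+\log\Gamma_\nu$ is

$$\rho_m(y)=e^{\nu y}h_m(e^y)/\Gamma(\nu),\qquad\text{and}\qquad(\log\rho_m)'(y)=\nu-g_m(e^y). \tag{2}$$

By dominated convergence, $\rho_m$ tends to zero at $\pm\infty$. Thus $\log\rho_m$ is not convex, and $g_m'>0$ somewhere. Analyticity gives (ii).

By (2), $g_m$ is increasing exactly when $\rho_m$ is log-concave. Log-concavity is preserved by convolution and by weak limits [17]. Since $\log\Gamma_\nu$ is log-concave and $\log(\Gamma_\nu/\nu)\to0$ in probability, (iii) follows. ∎

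For example, let $\tau=1$ with probability $1-p$ and $\tau=r>1$ with probability $p$. Evaluating $g_m'$ where the two tilted probabilities are equal shows that $g_m$ is non-monotone as soon as

$$\nu\log r+\log\frac{1-p}{p}>2\,\frac{r+1}{r-1}. \tag{3}$$

This holds for $r=10$, $0<p\le1/2$ and every $m\ge3$.

## III. Statement of the main results

We say that a property holds *robustly* if, for every large enough $K$, it holds on a non-empty open set of samples of size $K$ verifying $(H1)$. Such a set has positive probability under the SIRV model.

### A. Convergence criterion

**Theorem III.1**
*Consider the trace normalization.*

- (a) *If $g_m$ is increasing and $\mathbf C$ verifies $(H1)$, then $T_{\mathbf C}$ has a unique fixed point and every orbit converges to it.*
- (b) *If $g_m$ is non-monotone and $m\ge3$, then, robustly, there is a non-empty open set of initial conditions whose orbits do not converge.*

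*Hence the algorithm converges in all dimensions, for all samples verifying $(H1)$ and all initial conditions, if and only if $\log\tau$ is log-concave.*

Item (a) is essentially the theorem of [2]. Item (b) is its converse, and the last assertion follows from Lemma II.1(iii).

### B. Universality

**Theorem III.2**
*Let $X$ be a smooth vector field on $\mathbb R^d$ pointing strictly inward along the unit sphere. Let $\varphi$ be its time-one map and let $\eta>0$. There is an integer $m_0$, depending only on $X$ and $\eta$, with the following property.*

*Assume that $m\ge m_0$, that $g_m$ is non-monotone and that $s$ is not determinantal. Then there are an integer $N$ and a smooth embedding $\Psi$ of a neighborhood of $\mathbb T\times B^d\times B^k$ into $\mathcal S$, where $1+d+k=\dim\mathcal S$, such that, robustly,*

$$\Psi^{-1}\circ T_{\mathbf C}^N\circ\Psi\quad\text{is }\eta\text{-close in }C^1(\mathbb T\times B^d\times B^k)\text{ to }\quad(\alpha,x,z)\mapsto(\alpha+\pi,\varphi(x),0).$$

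For small $\eta$, the region $\Psi(\mathbb T\times B^d\times B^k)$ is mapped into its interior by $T_{\mathbf C}^N$. The angle $\alpha$ acts as a clock, $x$ follows the prescribed flow, and the other directions are contracted.

**Corollary III.1**
*There is an absolute constant $m_1$ such that the following holds robustly whenever $m\ge m_1$, $g_m$ is non-monotone and $s$ is not determinantal. Every $\mathbf M$ in some non-empty open subset of $\mathcal S$ has a relatively compact orbit, and*

$$\liminf_{n\to\infty}\frac1n\log\|DT_{\mathbf C}^n(\mathbf M)\|>0.$$

### C. Role of the initial condition and of the normalization

**Theorem III.3**
*Assume that $m\ge3$, that $\tau$ takes finitely many values, that $g_m$ is non-monotone and that $s$ is not determinantal. Then, robustly, $T_{\mathbf C}$ has exactly one fixed point and the orbit of almost every point of $\mathcal S$ fails to converge. For $m=3$ and the trace normalization, one can also require that the orbit of $\mathbf I_3$ fail to converge.*

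**Theorem III.4**
*Let $m\ge3$ and let $s$ be a normalization. The algorithm converges for every texture law, every sample verifying $(H1)$ and every initial condition if and only if $s$ is determinantal.*

## IV. Proofs outline

### A. Two reductions

A *weighted sample* is a finite spanning family of nonzero vectors $\mathbf c_k$, with weights $w_k>0$ replacing $1/K$ in (1). Its map $T$ does not change when all weights are multiplied by one constant.

Consider an ordinary sample in which each vector is close to some $\mathbf c_k$, with proportions close to $w_k/\sum_lw_l$. Its map is $C^1$-close to $T$ on compact sets, and so is any fixed iterate. For every large $K$, such samples include a non-empty open set verifying $(H1)$. It therefore suffices to construct weighted samples and to check that the conclusions survive these perturbations.

Next, fix a base point $\mathbf M_*=\mathbf A\mathbf A^H\in\mathcal S$. Define the Hermitian matrix $\Theta$ by $Ds(\mathbf M_*)[\mathbf A\mathbf H\mathbf A^H]=\mathrm{Tr}(\Theta\mathbf H)$. Multiplying $\mathbf A$ on the right by a unitary matrix, we arrange that $\Theta=\mathrm{diag}(\theta)$. Euler's identity gives $\mathbf 1^\top\theta=1$. We replace $\mathbf c$ by $\mathbf A^{-1}\mathbf c$, $\mathbf M$ by $\mathbf A^{-1}\mathbf M\mathbf A^{-H}$ and $s$ by $s(\mathbf A\cdot\mathbf A^H)$. This conjugates the algorithm, and we may assume

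$$s(\mathbf I)=1,\qquad Ds(\mathbf I)[\mathbf H]=\sum_i\theta_iH_{ii}.$$

If $\theta=\mathbf 1/m$ at every base point, then $\log s-\frac1m\log|\mathbf M|$ has zero differential and $s$ is determinantal. So a non-determinantal normalization has a base point with $\Pi\theta\ne0$. For the trace, the choice $\mathbf M_*=m\,\mathrm{diag}(\theta)$ gives any $\theta$ with positive entries summing to one.

### B. A chain of approximations

**Definition IV.1**
*Let $\varphi$ be a $C^1$ map from an open subset $U$ of a Euclidean space $E$ to $E$. Let $\mathcal M$ be a set of partially defined $C^1$ self-maps of manifolds. We write $\varphi\prec\mathcal M$ if, for every compact $A\subset U$ and every $\eta>0$, there are $\psi\in\mathcal M$, $k\ge0$ and a chart $\Psi$, defined on an open subset of $E\times\mathbb R^k$, such that $\Psi^{-1}\psi\Psi$ is defined on $A\times B^k$ and is $\eta$-close there in $C^1$ to $(x,z)\mapsto(\varphi(x),0)$.*

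*For vector fields, $X\prec\mathcal X$ means that this relation holds between their time-$t$ maps, for each $t>0$.*

The relation is transitive: apply the second approximation on $\Psi(A\times B^k)$, with a small enough error, and compose the charts. It also holds, with $k=0$, when $X$ is a locally uniform $C^1$ limit of fields in $\mathcal X$.

Set $L\xi=\xi-(\theta^\top\xi)\mathbf 1$. We use three classes of fields, in which $S$ and $\Sigma$ are arbitrary real symmetric matrices and $a,b,\beta$ are arbitrary vectors:

$$\begin{aligned}
\mathcal V_\theta:&\quad\dot\xi=\Pi\big(SL\xi+(L\xi)^2\big), &&\xi\in\mathbf 1^\perp;\\
\mathcal N_n:&\quad\dot x=(\Sigma+ba^\top)x+(\beta_ix_i^2)_{i\le n}, &&x\in\mathbb R^n;\\
\mathcal F:&\quad\dot x=\Sigma x+b\,u(x), &&u\text{ smooth and real-valued},\ u(0)=0.
\end{aligned}$$

The dimension is arbitrary in $\mathcal F$.

Suppose that $\Pi\theta\ne0$ and put $e=\Pi\theta/\|\Pi\theta\|$. The linear part $\Pi SL$ of a field in $\mathcal V_\theta$ can then be any operator on $\mathbf 1^\perp$ of the form

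$$\Sigma+be^\top,\qquad\Sigma\text{ symmetric on }\mathbf 1^\perp,\quad b\in\mathbf 1^\perp. \tag{4}$$

Indeed, extend $\Sigma$ by $\Sigma\mathbf 1=0$ and take $S=\Sigma-(b\mathbf 1^\top+\mathbf 1b^\top)/(m\|\Pi\theta\|)$.

**Proposition IV.1**
*Let $g_m$ be non-monotone and let $\theta$ come from a base point. If $\varphi$ is a time-$t$ map of a field in $\mathcal V_\theta$, then $\varphi\prec\{T^N\}$, where $N\ge1$ and $T$ ranges over the maps of weighted samples.*

**Proposition IV.2**
*If $\Pi\theta\neq0$ and $m\ge5n$, then $Y\prec\mathcal V_\theta$ for every $Y\in\mathcal N_n$.*

**Proposition IV.3**
*For every $Y\in\mathcal F$, one has $Y\prec\bigcup_n\mathcal N_n$.*

**Proposition IV.4**
*Let $Z$ be a smooth, compactly supported field on $\mathbb C^n$ which commutes with the rotations $R_\alpha\zeta=(e^{\mathrm ij\alpha}\zeta_j)_{1\le j\le n}$. Then $Z\prec\mathcal F$.*

**Remark IV.1**
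The proof in [2] uses two properties of $f_{\mathbf C}$: it preserves order and it is subhomogeneous. Only the first holds for all textures. When the second fails, the data can make many directions neutral. The gradient structure of the likelihood accounts for the symmetric part of (4), and the normalization adds a rank-one term, which is absent for the determinant. Propositions IV.3 and IV.4 show that this single scalar feedback can carry arbitrary dynamics, using one frequency for each coordinate.

## V. Proof of Theorem III.2

We start with a $C^1$ version of Tikhonov's theorem.

**Lemma V.1**
*Consider a smooth system, for $x$ in an open set and $z$ in a neighborhood of $B^k$,*

$$\dot x=F(x,z),\qquad\dot z=-\Lambda J(x,z)+H(x,z).$$

*Assume that $J(x,0)=0$ and that $v^\top\partial_zJ\,v\ge\gamma\|v\|^2$ for all $v$ and all $z\in B^k$, with $\gamma>0$. Let $A$ be a compact set on which the flow $\varphi^t$ of $F(\cdot,0)$ exists up to time $t_0>0$. As $\Lambda\to\infty$, the time-$t_0$ map converges in $C^1(A\times B^k)$ to $(\varphi^{t_0}(x),0)$.*

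*Proof:* Work in a compact neighborhood of the reduced trajectories, and let $C$ denote constants independent of $\Lambda$. Since $z^\top J\ge\gamma\|z\|^2$, for large $\Lambda$ the variable $z$ stays in $B^k$ and

$$\|z(t)\|\le e^{-\gamma\Lambda t}+C/\Lambda.$$

Thus $\int\|z\|\,dt=O(1/\Lambda)$. By Gronwall's inequality, $x$ stays within $O(1/\Lambda)$ of the reduced trajectory, and so remains in the neighborhood.

We have $\|\partial_xJ\|\le C\|z\|$. A solution $(x',z')$ of the variational equation therefore satisfies

$$\tfrac{d}{dt}\|x'\|\le C(\|x'\|+\|z'\|),\qquad\tfrac{d}{dt}\|z'\|\le-\gamma\Lambda\|z'\|+C(1+\Lambda\|z\|)(\|x'\|+\|z'\|).$$

Since $\int\Lambda\|z\|\,dt$ is bounded, solutions with unit initial value are uniformly bounded. The second inequality then gives $\|z'(t)\|\le C(1+\Lambda t)e^{-\gamma\Lambda t}+C/\Lambda$. This tends to zero at $t_0$ and in $L^1(0,t_0)$. Another application of Gronwall's inequality shows that $x'$ converges to the reduced variation. ∎

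### A. Proof of Proposition IV.1

*Step 1: data on the axes.* A *profile* is a finite sum

$$G(y)=\sum_lw_l\,g_m(e^{t_l-y}),\qquad w_l>0.$$

Placing it on axis $i$ means adding the vectors $e^{t_l/2}\mathbf e_i$ with weights $w_l$. They contribute $e^{y_i}G(y_i)\,\mathbf e_i\mathbf e_i^\top$ to $f(\mathbf M)$, where $y_i=-\log(\mathbf M^{-1})_{ii}$.

Since $g_m'$ takes both signs, the pairs $(G(0),G'(0))$ form a convex cone containing a neighborhood of $(1,0)$. Moreover, there is a profile with

$$G(0)=1,\qquad G'(0)=0,\qquad G''(0)\ne0. \tag{5}$$

To see this, put $\gamma(t)=g_m(e^t)$ and take $t_\pm$ with $\gamma'(t_+)>0>\gamma'(t_-)$. The profile

$$\frac{\gamma(t_+-y)}{\gamma'(t_+)}+\frac{\gamma(t_--y)}{|\gamma'(t_-)|}$$

has zero derivative at $0$, and its second derivative there is $(\gamma''/\gamma')(t_+)-(\gamma''/\gamma')(t_-)$. If this vanished for all $t_+$, then $\gamma'$ would be an exponential on an interval, hence everywhere, and could not change sign. Rescaling gives (5).

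*Step 2: couplings.* Fix a symmetric matrix $S$ and any profile with $G(0)=1$ and $G'(0)=0$. Choose $\lambda_1$ so large that

$$w_{ij}=(S_{ij}+\lambda_1)/|c_m'(2)|>0\qquad(i\ne j).$$

For $\delta>0$, form the following weighted sample.

- On axis $i$, place the profile $G+\delta G_i$, where the profile $G_i$ is chosen below.
- For each $i<j$, add the vectors $\mathbf e_i+\omega\mathbf e_j$ with equal weights summing to $\delta w_{ij}$. Here $\omega\in\{\pm1,\pm\mathrm i\}$ for complex data and $\omega\in\{\pm1\}$ for real data.

If $\mathbf M=\mathrm{diag}(e^{y_i})$, the off-diagonal terms cancel, and $f(\mathbf M)$ is diagonal with entries $e^{y_i}\big(G(y_i)+\delta\Phi_i(y)\big)$, where

$$\Phi_i(y)=G_i(y_i)+e^{-y_i}\sum_{j\ne i}w_{ij}\,c_m(e^{-y_i}+e^{-y_j}).$$

For $j\ne i$, we have $\partial_j\Phi_i(0)=S_{ij}+\lambda_1$. We also require $\Phi_i(0)=\lambda_0$ and $\partial_i\Phi_i(0)=S_{ii}+\lambda_1$. This prescribes $(G_i(0),G_i'(0))$ as $(\lambda_0,0)$ plus a fixed vector, which is possible for large $\lambda_0$ by Step 1. Then

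$$\Phi(y)=(\lambda_0+\lambda_1\mathbf 1^\top y)\mathbf 1+Sy+O(\|y\|^2). \tag{6}$$

Let $T_\delta$ be the resulting map.

*Step 3: coordinates.* Write $\mathbf M^{-1}=\mathbf D(\mathbf I+\mathbf Q)\mathbf D$, where $\mathbf D=\mathrm{diag}(e^{-y_i/2})$ and $\mathbf Q$ has zero diagonal. Put $x=\Pi y$. The pair $(x,\mathbf Q)$ determines $\mathbf M$ up to scale, so it is a global analytic chart of $\mathcal S$.

In this chart, $T_\delta(x,\mathbf Q)=(x^+,\mathbf Q^+)$ is smooth in $(\delta,x,\mathbf Q)$ up to $\delta=0$. The matrix $\mathbf Q^+$ vanishes when $\delta=0$ and when $\mathbf Q=0$. Hence, on compact sets,

$$\|\mathbf Q^+\|\le C\delta\|\mathbf Q\|. \tag{7}$$

For $\mathbf Q=0$, the constraint $s=1$ gives $y=Lx+O(\|x\|^2)$, and

$$x^+=x+\Pi\log\big(G(y)+\delta\Phi(y)\big). \tag{8}$$

*Step 4: rescaling.* Take $G$ as in (5) and set

$$\kappa=2/G''(0),\qquad x=\kappa\delta\xi,\qquad\mathbf Q=\delta^3\mathbf Z.$$

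By (6), the argument of the logarithm in (8) equals

$$(1+\delta\lambda_0+\delta\lambda_1\mathbf 1^\top y)\mathbf 1+\kappa\delta^2\big(SL\xi+(L\xi)^2\big)+O(\delta^3).$$

A nonzero $\mathbf Q$ changes $x^+$ by $O(\delta^3)$. Let $V\in\mathcal V_\theta$ be the field defined by $S$. We obtain

$$\xi^+=\xi+\delta V(\xi)+O(\delta^2),\qquad\mathbf Z^+=O(\delta).$$

By Taylor's formula, the two remainders are $\delta^2$ and $\delta$ times smooth functions of $(\delta,\xi,\mathbf Z)$. The estimates thus hold in $C^1$ on compact sets.

This is Euler's scheme for $V$, and its derivative is Euler's scheme for the variational equation, both with local error $O(\delta^2)$. Take $\delta=t/N$. The discrete Gronwall inequality shows that $T_\delta^N$ converges in $C^1$ to $(\xi,\mathbf Z)\mapsto(\varphi(\xi),0)$ as $N\to\infty$. ∎

### B. Proof of Proposition IV.2

Choose $n$ disjoint blocks of five coordinates. Let $E_i$ be the space of vectors supported on block $i$ and orthogonal to $\mathbf 1$ and $\theta$. Then $\dim E_i\ge3$.

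The cubic form $\sum_lv_l^3$ is not identically zero on $E_i$. Otherwise, by polarization, $v^2$ would be orthogonal to $E_i$ for all $v\in E_i$. But the squares of the vectors of a reduced echelon basis of $E_i$ are linearly independent, while the orthogonal complement of $E_i$ in the block has dimension at most two.

This cubic form is odd, so it takes all sufficiently small values on the connected unit sphere of $E_i$. Rescaling $x$ replaces $\beta$ by an arbitrarily small multiple. We may thus choose unit vectors $v^i\in E_i$ with $\sum_l(v_l^i)^3=\beta_i$.

Identify $x\in\mathbb R^n$ with $\xi=\sum_ix_iv^i$. Let $E$ be the span of the $v^i$ and $\Pi_E$ the orthogonal projection onto it. Then $e\perp E$ and, for $\xi\in E$,

$$L\xi=\xi,\qquad\Pi_E(\xi^2)=(\beta_ix_i^2)_i.$$

Let $\Sigma,a,b$ be the other parameters of $Y$, with $\Sigma$ extended by zero on $E^\perp$. For $\varepsilon>0$, the operator $P=\Pi_E+\varepsilon be^\top$ is a projection of $\mathbf 1^\perp$ onto $E$. By (4), some field of $\mathcal V_\theta$ has linear part

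$$\Sigma+\varepsilon^{-1}(ea^\top+ae^\top)-\Lambda(I-P).$$

Apply Lemma V.1 with slow variable $P\xi$ and fast variable $(I-P)\xi$. Since $Pe=\varepsilon b$, the reduced field on $E$ is

$$(\Sigma+ba^\top)x+(\beta_ix_i^2)_i+\varepsilon b\,e^\top(\xi^2).$$

It converges to $Y$ as $\varepsilon\to0$. ∎

### C. Proof of Proposition IV.3

Let $Y(x)=\Sigma x+b\,u(x)$. Fix a closed ball, centered at $0$, whose interior contains the trajectory segments to be approximated. Consider the functions $r(x)=\sqrt{1+p^\top x}$, with $p$ so small that $r\ge3/4$ on this ball.

Linear combinations of the functions $r-1$ are $C^1$-dense among smooth functions vanishing at $0$. This is the usual argument for ridge functions [18]. Divided differences of $\sqrt{1+tp^\top x}-1$ at $t=0$ converge in $C^1$ to nonzero multiples of $(p^\top x)^l$, $l\ge1$, and these powers span the polynomials without constant term. We may therefore assume that $u=\sum_ia_i(r_i-1)$.

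Consider the system

$$\dot x=\Sigma x+b\sum_ia_iv_i,\qquad\dot v_i=\Lambda\big(p_i^\top x-2v_i-v_i^2\big). \tag{9}$$

Define $z_i$ by $1+v_i=r_i(x)+z_i/2$. Then

$$\dot z_i=-\Lambda\big(2r_iz_i+z_i^2/2\big)-2\nabla r_i^\top\dot x.$$

Since $2r_i+z_i\ge1/2$ for $|z_i|\le1$, Lemma V.1 applies, and the reduced field is $Y$.

Now fix $\Lambda$ and add the term $\varepsilon^2\Lambda\sum_ip_iv_i$ to $\dot x$ in (9). This perturbation vanishes as $\varepsilon\to0$. In the variables $x$ and $\tilde v=\varepsilon v$, the perturbed system is

$$\dot x=\Sigma x+\varepsilon\Lambda\sum_ip_i\tilde v_i+b\sum_i\frac{a_i}{\varepsilon}\tilde v_i,\qquad\dot{\tilde v}_i=\varepsilon\Lambda p_i^\top x-2\Lambda\tilde v_i-\frac\Lambda\varepsilon\tilde v_i^2.$$

Its linear part is symmetric plus rank one, so it belongs to some $\mathcal N_n$. ∎

### D. Proof of Proposition IV.4

Set $u=2\,\mathrm{Re}\sum_lZ_l$. Equivariance gives $u(0)=0$. For $\omega>0$, consider

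$$\dot\zeta_j=\mathrm ij\omega\,\zeta_j+u(\zeta),\qquad1\le j\le n. \tag{10}$$

View (10) as a real system $\dot\zeta=A\zeta+\mathbf 1u$. The eigenvalues $\pm\mathrm ij\omega$ of $A$ are distinct, and $\mathbf 1$ has a nonzero component on each eigenvector. The pair $(A,\mathbf 1)$ is thus controllable.

By the pole-shifting theorem [19], any real monic polynomial of degree $2n$ is the characteristic polynomial of $A-\mathbf 1\ell$ for some real linear form $\ell$. Choose distinct real roots. In an eigenbasis, (10) is a field of $\mathcal F$ with diagonal $\Sigma$ and feedback $\ell+u$.

Put $\zeta=R_{\omega t}\chi$. By equivariance,

$$\dot\chi_j=\sum_l\Big(e^{\mathrm i(l-j)\omega t}Z_l(\chi)+e^{-\mathrm i(l+j)\omega t}\,\overline{Z_l(\chi)}\Big).$$

The average of the right-hand side over one period is $Z_j(\chi)$. The averaging theorem [20] states that, as $\omega\to\infty$, solutions of such a smooth periodic system converge to those of the averaged system, uniformly on bounded time intervals and compact sets of initial values. Applied to the system together with its variational equation, it gives $C^1$ convergence. Finally, $\zeta(t)=\chi(t)$ when $\omega t\in2\pi\mathbb N$. ∎

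### E. End of the proof

On $\{\zeta_1\ne0\}\subset\mathbb C^{d+1}$, use the coordinates $(\alpha,x,z)\in\mathbb T\times\mathbb R^d\times\mathbb R^{d+1}$ given by

$$\zeta_1=e^{z_0+\mathrm i\alpha},\qquad\zeta_{j+1}=e^{\mathrm i(j+1)\alpha}(x_j+\mathrm iz_j),\quad1\le j\le d.$$

The rotations act by translating $\alpha$. Define $Z$ by

$$\dot\alpha=\pi,\qquad\dot x=X(x),\qquad\dot z=-\lambda z,$$

multiplied by a compactly supported cutoff in $(x,z)$ equal to one near $B^d\times B^{d+1}$. Extended by zero, $Z$ satisfies the assumptions of Proposition IV.4. On $\mathbb T\times B^d\times B^{d+1}$, its time-one map is $(\alpha+\pi,\varphi(x),e^{-\lambda}z)$.

Take $\lambda$ large. Propositions IV.4 and IV.3 give a field in some $\mathcal N_n$ whose time-one map is, in a suitable chart, $\eta/2$-close to $(\alpha+\pi,\varphi(x),0)$. The integer $n$ depends only on $X$ and $\eta$. Set $m_0=5n$.

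For $m\ge m_0$, choose a base point with $\Pi\theta\ne0$. Propositions IV.2 and IV.1, followed by the passage to ordinary samples, add an arbitrarily small error. This proves Theorem III.2. ∎

### F. Proof of Corollary III.1

Embed a compact manifold carrying an Anosov flow in an open unit ball. Extend the field so that the manifold attracts exponentially and the field points inward on the sphere. We obtain a hyperbolic attractor with a nontrivial unstable bundle.

Multiply the field by a large constant. By the cone criterion for hyperbolicity [21], the attractor then has a compact neighborhood $U$ with $\varphi(U)\subset\operatorname{int}U$, carrying a continuous field of closed cones $\mathcal C(x)$. The derivative $D\varphi$ maps these cones strictly into each other and at least doubles the length of their vectors.

For small $\eta$, the map of Theorem III.2 preserves $\mathbb T\times U\times B^k$ and the cones

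$$\{(\alpha',x',z'):\ x'\in\mathcal C(x),\ |\alpha'|+\|z'\|\le\|x'\|\}.$$

On these cones it multiplies $\|x'\|$ by at least $3/2$. Every orbit starting in this region is thus relatively compact, and the lower limit in the statement is at least $N^{-1}\log(3/2)$. ∎

## VI. Proofs of the other theorems

### A. Proof of Theorem III.1(b)

For the trace, $\theta$ can be taken arbitrarily close to $\mathbf e_m$, and the fields of $\mathcal V_\theta$ depend continuously on $\theta$. At $\theta=\mathbf e_m$, in the coordinates $z_i=\xi_i-\xi_m$, they read

$$\dot z_i=\sum_{j<m}(S_{ij}-S_{mj})z_j+z_i^2,\qquad i<m.$$

Given any real $2\times2$ matrix $W$, choose the symmetric matrix $S$ as follows:

- $S_{m2}=S_{2m}=W_{21}-W_{12}$, and $S_{mj}=S_{jm}=0$ for $j\ne2$;
- $S_{ij}=W_{ij}+S_{mj}$ for $i,j\le2$;
- $S_{ii}=-\Lambda$ for $2<i<m$, and all remaining entries are zero.

By Lemma V.1 and Proposition IV.1, every time-$t$ map $\varphi$ of the planar field $\dot z=Wz+z^2$ satisfies $\varphi\prec\{T^N\}$.

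Put $(z_1,z_2)=(x,x+y)$ and choose $W$ so that this field becomes

$$\dot x=\varepsilon x-y+x^2,\qquad\dot y=x+\varepsilon y+2xy+y^2.$$

Call the two quadratic terms $F$ and $H$. The Hopf coefficient [22, Eq. (3.4.11)] is

$$\tfrac1{16}\big[F_{xy}(F_{xx}+F_{yy})-H_{xy}(H_{xx}+H_{yy})-F_{xx}H_{xx}+F_{yy}H_{yy}\big]=-\tfrac14.$$

It is negative, so there is an attracting periodic orbit for small $\varepsilon>0$.

Let $A$ be a compact neighborhood of this orbit inside its basin, and let $t$ be a large odd multiple of half its period. Then $\varphi(A)\subset\operatorname{int}A$, and $\varphi$ has no fixed point in $A$. Any map close enough to $(\varphi,0)$ preserves $A\times B^k$ and moves each point of this compact set by at least a fixed distance. No orbit starting there converges. ∎

### B. Proof of Theorem III.3

*Step 1: a decreasing profile with a critical point.* Since $\tau$ takes finitely many values, $c_m$ lies between two positive constants and $c_m'$ decays exponentially. Hence $k(t)=g_m'(e^t)$ has positive limits at $\pm\infty$. So $k$ is bounded, and it is at least some $k_0>0$ outside an interval of length less than some $\Delta$. For large $n$,

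$$k_1(t):=\sum_{l=1}^nk(t+l\Delta)\ge(n-1)k_0-\sup|k|>0.$$

The ratio $-k/k_1$ is positive somewhere and negative outside a compact set. It therefore attains a maximum $\lambda>0$. The profile

$$g_m(e^{-y})+\lambda\sum_le^{-l\Delta}g_m(e^{l\Delta-y})$$

has derivative $-e^{-y}(k+\lambda k_1)(-y)$, which is nonpositive and vanishes somewhere. Translating and rescaling, we get a profile $G$ with $G(0)=1$ and $G'(0)=0$. By analyticity, it is strictly decreasing.

*Step 2: the linear part.* Let $x,v\in\mathbf 1^\perp$ be nonzero and similarly ordered, meaning that $(x_i-x_j)(v_i-v_j)\ge0$ for all $i,j$. Then

$$m\,x^\top v=\sum_{i<j}(x_i-x_j)(v_i-v_j)>0,$$

because the first and last indices of a common ordering contribute a positive term. By compactness, there is $\kappa_m>0$ such that all these pairs satisfy

$$x^\top v\ge\kappa_m\|x\|\,\|v\|. \tag{11}$$

Choose a base point with $\Pi\theta\ne0$. Since $m\ge3$, there is a unit vector $b\in\mathbf 1^\perp$ orthogonal to $e$. On $\mathbf 1^\perp$, set

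$$W_0=be^\top-eb^\top-(I-ee^\top-bb^\top),\qquad W=W_0+\varepsilon I,$$

where $0<\varepsilon<\kappa_m(1-\varepsilon)$. The operator $W_0$ is orthogonal and $x^\top W_0x\le0$. Thus

$$x^\top Wx\le\varepsilon\|x\|^2,\qquad\|Wx\|\ge(1-\varepsilon)\|x\|. \tag{12}$$

Moreover, $W$ has the form (4). Choose $S$ with $\Pi SL=W$, and build $T_\delta$ from $G$ and $S$ as in Steps 2 and 3 of Section V-A. The origin of the chart is a fixed point.

*Step 3: uniqueness.* Because of the two-sided bounds on $c_m$, one compact set $\mathcal K\subset\mathcal S$ contains the range of $T_\delta$ for all small $\delta$, as well as the ranges of the maps of all nearby samples. By (7), every fixed point of $T_\delta$ has $\mathbf Q=0$ when $\delta$ is small. By (8), it satisfies

$$-\Pi G(y)=\delta\,\Pi\Phi(y). \tag{13}$$

Suppose that (13) has solutions $x_\delta\ne0$ along a sequence $\delta\to0$. Any limit point satisfies $\Pi G(y)=0$, so $x_\delta\to0$ because $G$ is injective.

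The left-hand side of (13) is nonzero and is ordered like $x_\delta$. By (6), the right-hand side is $\delta\big(Wx_\delta+O(\|x_\delta\|^2)\big)$. Inequalities (11) and (12) give $\varepsilon\ge\kappa_m(1-\varepsilon)$ in the limit, a contradiction. The origin is therefore the only fixed point for small $\delta$.

*Step 4: instability.* The derivative of $T_\delta$ at the origin is block triangular, because $\{\mathbf Q=0\}$ is invariant. Put $\delta'=\delta/(1+\delta\lambda_0)$. The $x$-block is $I+\delta'W$. Its eigenvalues are $1+\delta'(\varepsilon\pm\mathrm i)$, of modulus larger than one, and, if $m>3$, the number $1+\delta'(\varepsilon-1)\in(0,1)$.

To first order in $\mathbf Q$, the $(i,j)$ entry of $f$ is $\delta w_{ij}c_m'(2)$ times the average of $2\bar\omega\,\mathrm{Re}(\omega Q_{ij})$ over $\omega$. So the $\mathbf Q$-block multiplies $Q_{ij}$ by $\delta'w_{ij}|c_m'(2)|$ for complex data, and by twice this number for real data. For small $\delta$, the derivative is thus invertible and hyperbolic, with a two-dimensional unstable space.

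Fix such a $\delta$. Every nearby sample has exactly one fixed point, with the same properties. By the stable manifold theorem [21], the points whose orbits remain near it lie in a submanifold of codimension two. Every convergent orbit eventually enters this submanifold.

The Jacobian of $T_{\mathbf C}$ is analytic on the connected manifold $\mathcal S$ and is not identically zero. Preimages of null sets are therefore null. Hence the initial conditions of convergent orbits form a null set.

*Step 5: starting from the identity.* Let $m=3$, use the trace, and take a diagonal base point different from $\mathbf I_3$. The original identity matrix then has coordinates $(x_0,0)$ with $x_0\neq0$. Enlarge $\mathcal K$ so that its interior contains this point and the previous compact set.

The function $e^yG(y)$ is strictly increasing, because $c_m'<0$. So, for $\delta=0$ and $\mathbf Q=0$, the equality $x^+=0$ forces $x=0$. Since the derivative of $x\mapsto x^+$ at $0$ is then the identity, this remains true on $\mathcal K$ for small $\delta$.

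For $m=3$, the map $I+\delta'W$ is a rotation multiplied by a factor larger than one. There is therefore $r\in(0,\|x_0\|)$ such that $\|x\|\ge r$ implies $\|x^+\|>r$ on $\mathcal K\cap\{\mathbf Q=0\}$. By (7) and compactness, for small $r'$ the set

$$\mathcal K\cap\{\|x\|\ge r,\ \|\mathbf Q\|\le r'\}$$

is mapped into its interior. It contains $(x_0,0)$ and no fixed point. These properties persist for nearby samples. ∎

### C. Proof of Theorem III.4

If $s$ is not determinantal, apply Theorem III.3 to a two-valued texture satisfying (3). The converse is proved in Appendix A. ∎

## VII. Conclusion

For the trace-normalized algorithm, log-concavity of $\log\tau$ is the exact condition for convergence in all dimensions, on all samples in general position. Without it, open sets of samples in large dimension produce approximations of arbitrary smooth flows. Normalizing by the determinant restores convergence to a fixed point for every texture, although we do not claim that this point is a global maximum of the likelihood.

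Three questions remain open here: the case $m=2$, the smallest dimension in which chaos occurs, and the size of the positive probability of non-convergence under the SIRV model.

## Appendix A: The convergent cases

### A. Proof of Theorem III.1(a)

We use Hilbert's projective metric, as in [2] and [23]. Write $f=f_{\mathbf C}$.

On $\mathcal S$ we have $q_k\ge\|\mathbf c_k\|^2/m$, so $f$ is bounded. For $\varepsilon>0$, the normalized version of $f+\varepsilon\mathbf I$ maps $\mathcal S$ into a compact convex subset. Brouwer's theorem gives $\mathbf M_\varepsilon\in\mathcal S$ with

$$f(\mathbf M_\varepsilon)+\varepsilon\mathbf I=\mu_\varepsilon\mathbf M_\varepsilon.$$

Along a sequence $\varepsilon\to0$, we have $\mathbf M_\varepsilon\to\mathbf M_0$ and $\mu_\varepsilon\to\mu<\infty$. With the unit vectors $\mathbf d_k=\mathbf M_\varepsilon^{-1/2}\mathbf c_k/\sqrt{q_k}$, the equation becomes

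$$\mu_\varepsilon\mathbf I=\frac1K\sum_kg_m(q_k)\mathbf d_k\mathbf d_k^H+\varepsilon\mathbf M_\varepsilon^{-1}.$$

Suppose that $\mathbf M_0$ has rank $r$ with $1\le r<m$. Let $\mathbf P$ be the spectral projection of $\mathbf M_\varepsilon$ on its $r$ largest eigenvalues, and put $g_+=\sup g_m$. By $(H1)$, at most $r$ data vectors lie in the range of $\mathbf M_0$. For the others, $q_k\to\infty$ and $\mathbf P\mathbf d_k\to0$.

Taking the trace against $\mathbf I-\mathbf P$ gives $\mu(m-r)\ge(K-r)g_+/K$. Hence $g_+<\infty$ and $\mu>g_+/K$. Taking the trace against $\mathbf P$ gives $\mu r\le rg_+/K$, a contradiction. Thus $\mathbf M_0\in\mathcal S$ is a fixed point.

Let $\mathbf M\ne\mathbf M'$ have the same trace. The best constants in $a\mathbf M\le\mathbf M'\le b\mathbf M$ satisfy $a<1<b$. Since $c_m$ is nonincreasing and $g_m$ is strictly increasing,

$$af(\mathbf M)<f(a\mathbf M)\le f(\mathbf M')\le f(b\mathbf M)<bf(\mathbf M).$$

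So $T_{\mathbf C}$ strictly decreases the Hilbert distance $\log(b/a)$. Every orbit stays in a compact ball around $\mathbf M_0$. A limit point and its image are at the same distance from $\mathbf M_0$, so the limit point is $\mathbf M_0$. ∎

### B. The determinantal normalization

This is the usual EM argument combined with the Łojasiewicz inequality. On $\mathcal S$ the determinant is constant. Set $\ell(\mathbf M)=\sum_k\log h_m(q_k)$.

By Hadamard's inequality and $(H1)$, the product of any $m$ of the $q_k$ is bounded below on $\mathcal S$ by a positive constant. So is $\prod_kq_k$. By (2), $\prod_k\rho_m(\log q_k)$ is then bounded away from zero on each superlevel set of $\ell$. Since $\rho_m$ is bounded and vanishes at infinity, all the $q_k$ are bounded there. Hence $\mathbf M^{-1}$ is bounded, with constant determinant, and the superlevel sets are compact.

Write $f_{\mathbf C}(\mathbf M)=\mu\mathbf M'$ with $\mathbf M'=T_{\mathbf C}(\mathbf M)$. The eigenvalues $\lambda_i$ of $\mathbf M^{-1}\mathbf M'$ have product one. Convexity of $\log h_m$ gives

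$$\ell(\mathbf M')-\ell(\mathbf M)\ge K\mu\big(\mathrm{Tr}(\mathbf M^{-1}\mathbf M')-m\big)=K\mu\sum_i(\lambda_i-1-\log\lambda_i).$$

Each orbit thus stays in a compact superlevel set, on which the gain is at least $c\|\mathbf M'-\mathbf M\|^2$ for some $c>0$. For a tangent direction $\mathbf H$, we have $\mathrm{Tr}(\mathbf M^{-1}\mathbf H)=0$ and

$$D\ell(\mathbf M)[\mathbf H]=K\mu\,\mathrm{Tr}\big(\mathbf M^{-1}(\mathbf M'-\mathbf M)\mathbf M^{-1}\mathbf H\big).$$

Therefore, for some $c'>0$,

$$\ell(\mathbf M_{n+1})-\ell(\mathbf M_n)\ge c'\,\|\nabla\ell(\mathbf M_n)\|\,\|\mathbf M_{n+1}-\mathbf M_n\|,$$

and equal consecutive values force equal iterates. By [24, Theorem 3.2], a bounded sequence satisfying these two conditions for an analytic function on a Euclidean space converges. We apply this in the global chart $\mathbf M\mapsto\log\mathbf M$ of $\mathcal S$. By continuity, the limit is a fixed point. ∎

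## References

[1] F. Gini and M. Greco, "Covariance matrix estimation for CFAR detection in correlated heavy tailed clutter," *Signal Processing*, vol. 82, pp. 1847–1859, 2002.

[2] Y. Chitour and F. Pascal, "Exact maximum likelihood estimates for SIRV covariance matrix: Existence and algorithm analysis," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[3] T. Simon, "Multiplicative strong unimodality for positive stable laws," *Proc. Amer. Math. Soc.*, vol. 139, 2011.

[4] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, vol. 19, pp. 2102–2119, 1991.

[5] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[6] S. Sra and R. Hosseini, "Conic geometric optimization on the manifold of positive definite matrices," *SIAM J. Optim.*, vol. 25, 2015.

[7] L. Dümbgen, M. Pauly, and T. Schweizer, "M-functionals of multivariate scatter," *Statist. Surveys*, vol. 9, pp. 32–105, 2015.

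[8] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751, 2025.

[9] D. Cederberg, "Tyler's M-estimator through the lens of convex-concave programming," *Proc. AISTATS*, PMLR 300, pp. 64–72, 2026.

[10] M. Yi and D. Tyler, "Robust regularized covariance matrix estimation: Well-posedness and convergent algorithm," arXiv:2603.27487, 2026.

[11] D. Paindaveine, "A canonical definition of shape," *Statist. Probab. Lett.*, vol. 78, 2008.

[12] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[13] B. Fiedler and P. Poláčik, "Complicated dynamics of scalar reaction diffusion equations with a nonlocal term," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 115, 1990.

[14] S. A. Vakulenko, "Dissipative systems generating any structurally stable chaos," *Adv. Differential Equations*, vol. 5, 2000.

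[15] D. Turaev, "Maps close to identity and universal maps in the Newhouse domain," *Comm. Math. Phys.*, vol. 335, 2015.

[16] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *Proc. COLT*, 2021.

[17] A. Saumard and J. A. Wellner, "Log-concavity and strong log-concavity: A review," *Statist. Surveys*, vol. 8, 2014.

[18] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[19] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[20] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[21] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[22] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.

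[23] R. D. Nussbaum, "Hilbert's projective metric and iterated nonlinear maps," *Mem. Amer. Math. Soc.*, vol. 75, no. 391, 1988.

[24] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.
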